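\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\K}{\mathcal{K}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\A}{\mathcal{A}}

\title{A Criterion for Stochastic Decomposition in an $M^{X}/G/1$ Queue with Working Vacations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study an $M^X/G/1$ queue that alternates between a working mode and a general vacation mode. The generating function of the number of customers, given the working mode, is known to factor into three terms. One of them is the reciprocal of a generating function, so the product need not describe the regular busy queue plus an independent variable. We show that it does if and only if the number of customers at the end of the vacation is distributed as a stopped sum of batch sizes.

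We then classify the batch size distributions, of finite mean and common to both modes, for which this always happens. For single-server vacations with general arrival and service times, whose rules observe only whether the system is empty, they are the distributions with a nonincreasing renewal sequence. For $M^X/M/c$ vacations with independent vacation times they form explicit classes that decrease strictly with $c$. With exponential reneging, or with two or more general servers, only single arrivals remain. We also find the exact critical load for one exponential server and for exponential reneging, and we show that the $M^X/M/1$ vacation with exponential vacation times has a critical vacation rate.
\end{abstract}

\section{Introduction}

Consider the two-mode system of Kleiner, Frostig and Perry \cite{KFP}. In the {\it working mode} it is a stable $M^X/G/1$ queue with batch size $B$. When it empties, a {\it vacation mode} begins, in which customers may arrive, be served or abandon. The vacation hands over $Y\ge1$ customers to the next working period.

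It is proved in \cite{KFP} that the probability generating function (PGF) of the number of customers, given the working mode, has three factors. The first is the PGF of the regular $M^X/G/1$ queue, given that its server is busy. The second is the equilibrium PGF of $Y$, and the third is the reciprocal of the equilibrium PGF of $B$. The third factor is not a PGF unless customers arrive singly. We ask when the second factor absorbs it. That is, when is the queue length in the working mode distributed as that of the regular busy queue plus an independent random variable? In this case we call the decomposition {\it stochastic}.

A representation as an independent sum, which is how the abstract of the journal version of \cite{KFP} words the result, is always available if the busy periods of the reference queue start with a single customer (Remark 1 of the preprint). With the regular queue as the reference it can fail, even when both modes are fed by the same arrival stream. The literature treats two kinds of vacations: (i) those in which nobody leaves, and (ii) those with services or abandonments.

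For type (i), Fuhrmann and Cooper \cite{FC} identify the additional variable as the number present at a random moment of a vacation; see also the survey of Doshi \cite{Doshi}. Shanthikumar \cite{Sh1} extends their argument to batch arrivals and to certain forms of balking and reneging. Boxma and Kella \cite{BK} treat storage processes with alternating L\'evy inputs, whose content can only grow during down periods.

For type (ii), Liu et al.\ \cite{Liu} and Li et al.\ \cite{Li} obtain decompositions for working vacations, while Altman and Yechiali \cite{AY} and Adan et al.\ \cite{Adan} study reneging during vacations. In these models customers arrive singly, so the third factor equals $1$. With batch arrivals, Xu et al.\ \cite{Xu} and Baba \cite{Baba} decompose the unconditional queue length when service is exponential in both modes and slower in the vacation. Gao and Yao \cite{Gao} compute the steady state for general service times. Phung-Duc \cite{PD} gives a conditional decomposition for a multiserver queue with setup times, whose additional factor is an equilibrium PGF alone. To the best of our knowledge, no necessary and sufficient condition for our question has been given.

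We first show that the decomposition is stochastic exactly when $Y$ could have been produced by a vacation of type (i). This converse to the Fuhrmann--Cooper property rests on a simple case of the embedding theorem of Rost \cite{Rost}. Our main results determine when a vacation of type (ii) meets the condition. Let the batches be distributed as $B$ in both modes. We construct explicit classes of distributions
\[
\CC_1\supsetneq\CC_2\supsetneq\cdots,\qquad \bigcap_{c<\infty}\CC_c=\CC_\infty=\{B\equiv1\}.
\]
The decomposition is stochastic for all $M^X/M/c$ vacations with independent vacation times if and only if $B\in\CC_c$. For one server the answer is insensitive: the same class $\CC_1$ works for arbitrary arrival and service times, provided that the rules of the vacation observe only whether the system is empty. For two or more servers it is not, since general service times leave only $B\equiv1$.

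The class $\CC_1$ consists of the distributions whose renewal function is concave on the integers. Such concavity was studied by Brown \cite{Brown}, Shanthikumar \cite{Sh2} and Yu \cite{Yu} in connection with decreasing failure rates.

Section 2 describes the model, proves the criterion and introduces the classes $\CC_c$. Section 3 contains the classification, together with critical loads and critical vacation rates.

\section{The Decomposition Criterion}

We first fix the notation and recall the result of \cite{KFP}. We then prove the criterion and study the classes that appear in its applications.

\subsection{Model Description}

In the working mode, batches arrive according to a Poisson process with rate $\lambda$ and the generic service time is $S$. The batch size $B\ge1$ has probabilities $b_n$, tail $\bar b_n=P(B>n)$ and PGF $B(z)$. We assume that $0<\lambda E[B]E[S]<1$.

A vacation starts with an empty system and ends with $Y\ge1$ customers, whose services begin anew. Let $\psi_n=P(Y=n)$, let $\Psi(z)$ be the PGF of $Y$, and assume that $E[Y]<\infty$. The cycles are i.i.d.\ with finite mean length.

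Let $\widetilde G_1(z)$ be the steady-state PGF of the number of customers given the working mode. Let $\widetilde P_1(z)$ be that of the regular $M^X/G/1$ queue given that the server is busy. Theorem 1 of the preprint \cite{KFP} states that
\begin{equation}\label{kfp}
\widetilde G_1(z)=\widetilde P_1(z)\,(B^e(z))^{-1}\Psi^e(z),
\end{equation}
where
\[
B^e(z)=\frac{1-B(z)}{E[B](1-z)},\qquad \Psi^e(z)=\frac{1-\Psi(z)}{E[Y](1-z)}.
\]
The decomposition is {\it stochastic} if $\widetilde G_1(z)=\widetilde P_1(z)E[z^Z]$ for some nonnegative integer random variable $Z$. By (\ref{kfp}) this means that $\Psi^e/B^e$ is a PGF, a property that does not involve $\lambda$ or $S$.

Let $u_n$ be the renewal sequence of $B$, that is,
\[
U(z)=\frac1{1-B(z)}=\sum_{n\ge0}u_nz^n ,
\]
and put $d_n=u_{n-1}-u_n$ for $n\ge1$. Here $0\le u_n\le u_0=1$. The series $(1-z)U(z)=1-\sum_{n\ge1}d_nz^n$ is the reciprocal of $\sum_{n\ge0}\bar b_nz^n$, so that
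\begin{equation}\label{tail}
\bar b_n=\sum_{i=1}^n d_i\bar b_{n-i},\qquad n\ge1 .
\end{equation}
For a nonnegative integer random variable $X$ define
\[
W_X(z)=\frac{1-E[z^X]}{1-B(z)}=\sum_{n\ge0}w_n(X)z^n .
\]
Its coefficients have the two expressions
\begin{equation}\label{wn}
w_n(X)=u_n-\sum_{k=0}^nP(X=k)u_{n-k}=P(X>n)-\sum_{i=1}^nd_iP(X>n-i).
\end{equation}
In particular, $|w_n(X)|\le1$ and $w_0(X)=P(X>0)$.

We write $X\in\K$ if $w_n(X)\ge0$ for all $n$. The class $\K$ has three closure properties.
\begin{enumerate}
\item[(K1)] It is closed under mixtures.
\item[(K2)] It is closed under independent sums, since $W_{X+X'}=W_X+E[z^X]W_{X'}$.
\item[(K3)] If $P(X>0)>0$, then $X\in\K$ if and only if $(X\mid X>0)\in\K$, since the conditioning divides $W_X$ by $P(X>0)$.
\end{enumerate}

\subsection{Stopped sums}

Let $B_1,B_2,\dots$ be independent copies of $B$ and let $R_i=B_1+\dots+B_i$, with $R_0=0$. A {\it stopped sum} is a variable $R_\tau$, where $\tau\ge1$ is an almost surely finite stopping time of this sequence. Independent randomization is allowed.

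\begin{theorem}\label{th.criterion}
The following statements are equivalent.
\begin{enumerate}
\item[(a)] The decomposition is stochastic.
\item[(b)] $Y\in\K$, that is, $\sum_{k=1}^n\psi_ku_{n-k}\le u_n$ for all $n\ge1$.
\item[(c)] $Y$ is distributed as a stopped sum.
\end{enumerate}
In this case $P(Z=n)=E[B]\,w_n(Y)/E[Y]$.
\end{theorem}

The equivalence of (b) and (c) is Rost's criterion \cite{Rost} for an increasing random walk; see \cite{DGPR} for a transform version for L\'evy processes. We include the short proof.

\begin{proof}
The ratio $\Psi^e(z)/B^e(z)=E[B]W_Y(z)/E[Y]$ tends to $1$ as $z\uparrow1$. Hence it is a PGF if and only if (b) holds, and the formula for $Z$ follows.

Assume (c). Taking expectations in $1-z^{R_\tau}=\sum_{i\ge0}1_{\{\tau>i\}}z^{R_i}(1-z^{B_{i+1}})$ gives
\begin{equation}\label{occ}
W_Y(z)=E\sum_{i=0}^{\tau-1}z^{R_i},
\end{equation}
which proves (b).

Assume (b) and write $w_n=w_n(Y)$. From $(1-B(z))W_Y(z)=1-\Psi(z)$ we get $w_0=1$ and
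\[
w_n+\psi_n=\sum_{k=0}^{n-1}w_kb_{n-k},\qquad n\ge1 .
\]
When the walk lands at $n\ge1$, stop it with probability $\psi_n/(w_n+\psi_n)$, where $0/0=1$. By induction on $n$, the walk visits $n$ and continues with probability $w_n$, and it stops at $n$ with probability $\psi_n$. Since $\sum\psi_n=1$, it stops almost surely.
\end{proof}

{\bf Special cases:}
\begin{enumerate}
\item $B\equiv1$. Then $w_n(Y)=P(Y>n)$, and the decomposition is always stochastic.
\item $b_n=pq^{n-1}$, where $0<q=1-p<1$. Then $d_1=q$ and $d_n=0$ for $n\ge2$. The condition is $P(Y>n)\ge qP(Y>n-1)$ for all $n\ge1$. It fails for every bounded $Y$, however large.
\item For any $B$, the inequality for $n=1$ is the necessary condition
\begin{equation}\label{first}
\psi_1\le b_1 .
\end{equation}
\end{enumerate}

\begin{remark}
Consider the vacation without departures in which batches arrive at rate $\lambda$ and which ends with batch number $\tau$. By (\ref{occ}), the expected time that it spends with $n$ customers is $w_n(Y)/\lambda$. Thus a stochastic decomposition is always of the Fuhrmann--Cooper form. The working periods have the same law as those of a system with idle vacations, and $Z$ is the number present at a random moment of such a vacation.
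\end{remark}

\subsection{Classes of batch sizes}

Write $j\wedge c=\min(j,c)$. For $c\in\{1,2,\dots,\infty\}$ and $n\ge1$ define
\begin{equation}\label{uc}
u^{(c)}_n=\sum_{j=1}^n(j\wedge c)\,b_ju_{n-j},\qquad \delta^{(c)}_n=u^{(c)}_{n+1}-u^{(c)}_n .
\end{equation}
Then $u_n^{(1)}=u_n$ and
\begin{equation}\label{Dc}
D_c(z):=(1-z)U(z)\sum_{j\ge1}(j\wedge c)b_jz^{j-1}=b_1+\sum_{n\ge1}\delta^{(c)}_nz^n .
\end{equation}
Let $\CC_c$ be the class of batch size distributions with finite mean for which
\[
u_1^{(c)}\ge u_2^{(c)}\ge u_3^{(c)}\ge\cdots,
\]
and let
\[
\kappa_c=\inf\{x\ge0:\ \delta_n^{(c)}\le xb_n\ \text{for all } n\ge1\}\in[0,\infty].
\]
The infimum is attained when it is finite, and $B\in\CC_c$ if and only if $\kappa_c=0$. Since $d_1=1-b_1\ge0$, we have $B\in\CC_1$ if and only if $d_n\ge0$ for all $n$.

\begin{lemma}\label{lem.classes}
\begin{enumerate}
\item[(a)] $\CC_c\subseteq\CC_1$ for every $c$.
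\item[(b)] If $B\in\CC_1$, then $0=\kappa_1\le\kappa_2\le\dots\le\kappa_\infty$.
\item[(c)] Let $B$ be unbounded, with finite mean and failure rate $h_j=b_j/\bar b_{j-1}$. If $(j\wedge c)h_j$ is nonincreasing in $j$, then $B\in\CC_c$.
\item[(d)] $\CC_1\supsetneq\CC_2\supsetneq\cdots$, and $\bigcap_{c<\infty}\CC_c=\CC_\infty=\{B\equiv1\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $n\ge1$ and let $k=c\wedge(n+1)$. For $i\in\{n,n+1\}$, the renewal equation $u_i=\sum_{j=1}^ib_ju_{i-j}$ gives
\[
u_i^{(c)}=u_i^{(k)}=ku_i-\sum_{j=1}^{k-1}(k-j)b_ju_{i-j}.
\]
Subtracting, we obtain
\begin{equation}\label{key}
\delta_n^{(c)}=k\Big\{\sum_{j=1}^{n}\Big(1-\frac jk\Big)^{+}b_jd_{n+1-j}-d_{n+1}\Big\}.
\end{equation}

(a) If $\delta_n^{(c)}\le0$ and $d_1,\dots,d_n\ge0$, then $d_{n+1}\ge0$ by (\ref{key}). The claim follows by induction.

(b) If all the $d_i$ are nonnegative, the expression in braces is nondecreasing in $k$. Hence $(\delta^{(c)}_n)^+$ is nondecreasing in $c$, and so is $\kappa_c$.

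(c) Let $g_j=(j\wedge c)h_j$. The sequence $h_j$ is nonincreasing, so $\bar b_n$ is log-convex. Kaluza's theorem \cite{Kaluza} states that the reciprocal of a power series with positive log-convex coefficients has nonpositive coefficients after the constant term. Thus $d_i\ge0$ for all $i$. A coefficient comparison of the kind used by Jurkat \cite{Jurkat} now applies. By (\ref{Dc}) and (\ref{tail}),
\begin{equation}\label{haz}
\delta_n^{(c)}=g_{n+1}\bar b_n-\sum_{i=1}^nd_ig_{n+1-i}\bar b_{n-i}
=\sum_{i=1}^nd_i\bar b_{n-i}(g_{n+1}-g_{n+1-i})\le0 .
\end{equation}

(d) The inclusions follow from (a) and (b). For finite $c$ take $h_j=1/(2(j\wedge c))$. This distribution has a geometric tail, and $\delta_n^{(c)}=0$ for all $n$ by (\ref{haz}). On the other hand, $\delta_c^{(c+1)}=\delta_c^{(c)}+b_{c+1}>0$ by (\ref{uc}). So it belongs to $\CC_c$ but not to $\CC_{c+1}$.

The intersection equals $\CC_\infty$ because $\delta_n^{(c)}=\delta_n^{(\infty)}$ for $c>n$. If $B\in\CC_\infty$, then $D_\infty(z)\le b_1$ on $[0,1)$. But $D_\infty(z)=(1-z)B'(z)/(1-B(z))\to1$ as $z\uparrow1$, since $E[B]<\infty$. Hence $b_1=1$. Conversely, $B\equiv1$ gives $D_\infty\equiv1$.
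\end{proof}

\begin{remark}
By (c), $\CC_1$ contains all distributions with finite mean and decreasing failure rate, such as mixtures of geometric distributions. If $B\in\CC_1$, then (\ref{tail}) gives $\bar b_n\ge(1-b_1)^n$. Hence the only bounded member of $\CC_1$ is $B\equiv1$.
\end{remark}

\section{Applications}

The working mode remains as in Section 2. We consider three families of vacation modes and determine, for each of them, the batch sizes for which the decomposition is stochastic throughout the family.

\subsection{A single server in the vacation mode}

During the vacation the batch sizes are i.i.d., distributed as a variable $B_v\ge1$ with finite mean. They are independent of a random element $\omega$, which carries the arrival epochs, the successive service times, the vacation times and any other randomness. The vacation is a finite sequence of events of four types: the arrival of the next batch, the departure of one customer, a disaster that clears the system, and the termination. Departures and the termination occur only in a nonempty system.

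\begin{assumption}\label{as}
The type of each event is determined by $\omega$ and by the list of those earlier events after which the system was empty.
\end{assumption}

We call this a {\it single-server vacation}. It covers the $G^X/G/1$ queue with multiple vacations, in which interarrival, service and vacation times may depend on each other in any way. It also allows disasters, breakdowns and interruption of the vacation at service completions. It does not cover rules that count the waiting customers.

\begin{theorem}\label{th.single}
The decomposition is stochastic for every single-server vacation with batch size $B_v$ if and only if
\begin{equation}\label{resid}
(B_v-j)^+\in\K\qquad\text{for all } j\ge0 .
\end{equation}
If $B_v$ is distributed as $B$, this holds if and only if $B\in\CC_1$.
\end{theorem}

The reason is that a single server, working in the order of arrival, leaves at most one batch partly served.

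\begin{proof}
Assume (\ref{resid}). By (K1) we may fix $\omega$. The {\it record} of the vacation lists the types of its events and marks the events after which the system is empty. There are countably many records, so we may also condition on a record of positive probability. By Assumption \ref{as}, this record occurs exactly when the batch sizes, inserted in its list of types, produce its marks.

Consider the last marked event, or the start of the vacation if there is none. The conditions up to this point involve only the batches that have already arrived. After this point the record has no disaster, $a\ge1$ arrivals and $s\ge0$ departures. Let $X_1,\dots,X_a$ be the sizes of these arrivals. Let $s_l$ be the number of these departures that precede arrival $l+1$, with $s_a=s$. The remaining conditions are
\begin{equation}\label{positive}
X_1+\dots+X_l>s_l,\qquad l=1,\dots,a,
\end{equation}
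and $Y=X_1+\dots+X_a-s$.

Condition further on the first index $i$ for which $X_1+\dots+X_i>s$, and on $X_1,\dots,X_{i-1}$. Put $j=s-X_1-\dots-X_{i-1}\ge0$. The conditions (\ref{positive}) with $l<i$ are now decided. Those with $l\ge i$ follow from $X_i>j$, because $s_l\le s$. Therefore $X_i$ is conditioned only on exceeding $j$, and $X_{i+1},\dots,X_a$ are not conditioned at all. It follows that
\[
Y=(X_i-j)+X_{i+1}+\dots+X_a
\]
is an independent sum of $(B_v-j\mid B_v>j)$ and of $a-i$ copies of $B_v$. By (\ref{resid}) and (K1)--(K3), $Y\in\K$, and Theorem \ref{th.criterion} applies.

Conversely, fix $j$ with $P(B_v>j)>0$; for other $j$, (\ref{resid}) is trivial. Admit one batch and serve until the system is empty or $j$ customers have left. Terminate if the system is nonempty, and otherwise repeat. This is a single-server vacation with $Y$ distributed as $(B_v-j\mid B_v>j)$, so (\ref{resid}) is necessary by (K3).

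Finally, let $B_v$ be distributed as $B$. Clearly $W_B=1$. For $j\ge1$, (\ref{wn}) and (\ref{tail}) give
\[
w_n\big((B-j)^+\big)=\bar b_{n+j}-\sum_{i=1}^nd_i\bar b_{n+j-i}=\sum_{i=n+1}^{n+j}d_i\bar b_{n+j-i}.
\]
This is nonnegative if all the $d_i$ are, and for $j=1$ it equals $d_{n+1}$.
\end{proof}

When $B_v$ is distributed as $B\notin\CC_1$, Theorem \ref{th.load} below shows that the decomposition fails to be stochastic already for an $M^X/M/1$ vacation with exponential vacation times.

\subsection{Exponential servers in the vacation mode}\label{sec.markov}

Now the vacation mode is an $M^X/M/c$ queue, $1\le c\le\infty$, which need not be stable. Batches distributed as $B$ arrive at rate $\lambda_v>0$, and each server has rate $\mu_v>0$. The case $c=\infty$ is the batch version of the reneging model of \cite{AY}.

The vacation times are i.i.d., independent of the queue, and distributed as a variable $V>0$ with finite mean. The vacation mode ends with the first vacation time that expires in a nonempty system. Let $Q(t)$ be the number of customers in the $M^X/M/c$ queue, with $Q(0)=0$ unless stated otherwise. Then $Y$ is distributed as $(Q(V)\mid Q(V)>0)$. Write $w_n(t)=w_n(Q(t))$. By (K3) and Theorem \ref{th.criterion}, the decomposition is stochastic if and only if
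\begin{equation}\label{test}
E[w_n(V)]\ge0\qquad\text{for all } n\ge0 .
\end{equation}

The forward operator of $Q$ acts on formal power series by
\[
\A z^k=-\lambda_v(1-B(z))z^k+\mu_v(k\wedge c)(1-z)z^{k-1}.
\]
Put $D_i=0$ and $\delta_n^{(i)}=0$ for $i\le0$, and define a matrix $L$ by
\begin{equation}\label{L}
\sum_{n\ge0}L(k,n)z^n=\A z^k-\mu_vz^kD_{c-k}(z),\qquad k\ge0 .
\end{equation}
Its off-diagonal entries vanish, except for
\begin{equation}\label{off}
L(k,k-1)=\mu_v(k\wedge c),\qquad L(k,k+n)=\lambda_vb_n-\mu_v\delta_n^{(c-k)},\quad n\ge1 .
\end{equation}

\begin{lemma}\label{lem.ode}
For any distribution of $Q(0)$,
\begin{equation}\label{ode}
w_n'(t)=\lambda_v1_{\{n=0\}}+\sum_{k=0}^{n+1}w_k(t)L(k,n),\qquad n\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $W_t=W_{Q(t)}$ and $\Pi_t(z)=E[z^{Q(t)}]=1-(1-B(z))W_t(z)$. The forward equations read $\partial_t\Pi_t=\A\Pi_t$. Here and below each coefficient involves only finitely many terms. Multiplying by $-U$ gives
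\[
\partial_tW_t=\lambda_v+U\,\A\big((1-B)W_t\big).
\]
Since $(k+j)\wedge c=(k\wedge c)+\big(j\wedge(c-k)^+\big)$, we have
\[
\A\big((1-B)z^k\big)=(1-B)\A z^k-\mu_v(1-z)z^k\sum_{j\ge1}\big(j\wedge(c-k)^+\big)b_jz^{j-1}.
\]
By (\ref{Dc}), multiplication by $U$ turns this into (\ref{L}).
\end{proof}

\subsubsection{The critical load}

\begin{theorem}\label{th.load}
Consider the $M^X/M/c$ vacation mode above and let $\ell=\lambda_v/\mu_v$.
\begin{enumerate}
\item[(a)] If $\ell<\kappa_c$, the decomposition is not stochastic when $V$ is exponential with a sufficiently large rate.
\item[(b)] If $c<\infty$ and $\ell\ge\max(\kappa_1,\dots,\kappa_c)$, or if $c=\infty$ and $\ell\ge\kappa_\infty$, it is stochastic for every $V$.
\item[(c)] If $c=1$, or $c=\infty$, or $B\in\CC_1$, it is stochastic for every $V$ if and only if $\ell\ge\kappa_c$.
\item[(d)] For every $c$, it is stochastic for all $\lambda_v$, $\mu_v$ and $V$ if and only if $B\in\CC_c$.
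\end{enumerate}
\end{theorem}

Short vacations test only row $0$ of $L$, whereas long vacations involve all the rows. Row $k$ corresponds to $c-k$ free servers, and Lemma \ref{lem.classes} lets row $0$ control the others.

\begin{proof}
(a) By (\ref{off}) there is an $n\ge1$ with $L(0,n)<0$. Since $w_k(0)=0$ for all $k$, (\ref{ode}) gives $w_k'(0)=\lambda_v1_{\{k=0\}}$ and then $w_n''(0)=\lambda_vL(0,n)$. Thus $w_n(t)/t^2\to\lambda_vL(0,n)/2$ as $t\downarrow0$. This ratio is bounded on $(0,\infty)$, because $|w_n(t)|\le1$. If $V$ is exponential with rate $\gamma$, dominated convergence yields
\[
\gamma^2E[w_n(V)]=\int_0^\infty e^{-x}\gamma^2w_n(x/\gamma)\,dx\longrightarrow\lambda_vL(0,n)<0,\qquad\gamma\to\infty .
\]
So (\ref{test}) fails for large $\gamma$.

(b) First let $c<\infty$. For $1\le i\le c$ we have $0\le u_n^{(i)}\le c$, and hence $|\delta_n^{(i)}|\le c$. These terms appear in only $c$ rows of $L$, so $\sup_n\sum_k|L(k,n)|<\infty$. Thus $L$ acts as a bounded operator on bounded row vectors. Iterating the integrated form of (\ref{ode}) gives
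\[
(w_n(t))_{n\ge0}=\lambda_v\int_0^te_0\,e^{sL}\,ds,\qquad e_0=(1,0,0,\dots).
\]
By hypothesis the entries (\ref{off}) are nonnegative, and the diagonal of $L$ is bounded. For large $a$ the matrix $L+aI$ is therefore nonnegative, and so is $e^{sL}=e^{-as}e^{s(L+aI)}$. Hence $w_n(t)\ge0$ for all $n$ and $t$, which implies (\ref{test}).

Now let $c=\infty$. For $0\le z<1$ put $z_s=1-e^{-\mu_vs}(1-z)$. The part of a batch that is still present after time $s$ has PGF $B(z_s)$, so
\[
\Pi_t(z)=\exp\Big\{-\lambda_v\int_0^t(1-B(z_s))\,ds\Big\}.
\]
Since $\partial_sz_s=\mu_v(1-z_s)$, we have $\partial_s\log(1-B(z_s))=-\mu_vD_\infty(z_s)$. Consequently
\begin{equation}\label{inf}
\partial_tW_t(z)=\lambda_v\Pi_t(z)\frac{1-B(z_t)}{1-B(z)}=\lambda_v\exp\Big\{\int_0^t\Lambda(z_s)\,ds\Big\},
\end{equation}
where
\[
\Lambda(z)=-\lambda_v(1-B(z))-\mu_vD_\infty(z)=\sum_{n\ge0}L(0,n)z^n .
\]
If $\ell\ge\kappa_\infty$, then $L(0,n)\ge0$ for $n\ge1$. Moreover, $z_s$ is a polynomial in $z$ with nonnegative coefficients. Hence the exponent in (\ref{inf}) is $tL(0,0)$ plus a power series with nonnegative coefficients. It follows that $\partial_tW_t$, and therefore $W_t$, has nonnegative coefficients.

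(c) Combine (a) and (b), using Lemma \ref{lem.classes}(b) when $B\in\CC_1$.

(d) If $B\notin\CC_c$, then $\kappa_c>0$ and (a) applies for small $\ell$. If $B\in\CC_c$, then $B\in\CC_1$ by Lemma \ref{lem.classes}(a), and (c) applies with $\kappa_c=0$.
\end{proof}

\begin{remark}
For every $B$ and finite $c$, parts (a) and (b) show that $\ell\ge\max(\kappa_1,\dots,\kappa_c)$ is necessary and sufficient for a stochastic decomposition for every $V$ and every number of servers up to $c$. For exactly $c$ servers, with $1<c<\infty$ and $B\notin\CC_1$, the theorem does not decide the loads $\kappa_c\le\ell<\max(\kappa_1,\dots,\kappa_c)$.
\end{remark}

\subsubsection{The critical vacation rate}

Below the critical load, short vacations destroy the stochastic decomposition. For one server and exponential vacation times there is at most one transition.

\begin{theorem}\label{th.rate}
Let $c=1$ and let $V$ be exponential with rate $\gamma>0$. There is a number $\gamma^*\in[0,\infty]$, depending on $B$, $\lambda_v$ and $\mu_v$, such that the decomposition is stochastic if and only if $\gamma\le\gamma^*$. Moreover, $\gamma^*=\infty$ if and only if
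\[
\mu_v(u_{n+1}-u_n)\le\lambda_vb_n\qquad\text{for all } n\ge1 .
\]
\end{theorem}

\begin{proof}
For an arbitrary distribution of $Q(0)$ put $x_n=E[w_n(V)]$. Integrating (\ref{ode}) against $\gamma e^{-\gamma t}$ gives
\begin{equation}\label{res}
\gamma(x_n-w_n(0))=\lambda_v1_{\{n=0\}}+\sum_{k=0}^{n+1}x_kL(k,n).
\end{equation}
Denote by $x^0_n$ the values for $Q(0)=0$, and note that $x_0^0>0$.

Suppose that the decomposition is stochastic at rate $\gamma$, so that $x_n^0\ge0$ for all $n$. We claim that $Q(0)\in\K$ then implies $Q(V)\in\K$. The sequence $\eta_n=x_n-(x_0/x_0^0)x_n^0$ is bounded and $\eta_0=0$. Hence row $0$ of $L$ drops out of (\ref{res}), and for $n\ge1$
\[
(\gamma+\lambda_v+\mu_v)\eta_n=\gamma w_n(0)+\mu_v\eta_{n+1}+\lambda_v\sum_{k=1}^{n-1}b_{n-k}\eta_k .
\]
Let $m=\inf_{n\ge0}\eta_n\le0$. Since $w_n(0)\ge0$, we get $(\gamma+\lambda_v+\mu_v)\eta_n\ge(\lambda_v+\mu_v)m$, and this holds also for $n=0$. Taking the infimum gives $\gamma m\ge0$. Thus $x_n\ge(x_0/x_0^0)x_n^0\ge0$, which proves the claim.

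By the Markov property, the queue started empty satisfies $Q(V_1+\dots+V_k)\in\K$ for every $k$, where the $V_i$ are independent copies of $V$. An exponential variable with rate $\gamma'<\gamma$ is a geometric sum of such copies. By (K1), the decomposition is stochastic at rate $\gamma'$.

Each $x_n^0$ is continuous in $\gamma>0$, so the set of rates satisfying (\ref{test}) is closed in $(0,\infty)$. This proves the first assertion. The second is Theorem \ref{th.load}(a) and (b) with $c=1$.
\end{proof}

{\bf Special cases}
\begin{description}
\item[1. Geometric batches.] Let $b_n=pq^{n-1}$ with $0<q=1-p<1$. By (\ref{key}), $\delta_n^{(c)}=qb_n1_{\{n<c\}}$. Hence $\kappa_1=0$ and $\kappa_c=q$ for $2\le c\le\infty$. With one server the decomposition is always stochastic. With two or more servers it is stochastic for every $V$ if and only if
\[
\lambda_v\ge q\mu_v .
\]
For $c=\infty$ we have $\Lambda(z)=(\lambda_v-q\mu_v)B(z)-\lambda_v-p\mu_v$. If $\lambda_v<q\mu_v$, the coefficient of $z$ in (\ref{inf}) is negative for all $t>0$, and so $w_1(t)<0$. Thus, with exponential reneging, the decomposition is stochastic either for every $V$ or for none.

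\item[2. Batches of size one or two.] Let $b_2=\beta=1-b_1$ with $0<\beta<1$, let $c=1$, and let $V$ be exponential with rate $\gamma$. We show that
\begin{equation}\label{gstar}
\gamma^*=(1-\beta)\Big(\frac{2\lambda_v}{\beta}-\mu_v\Big)^+ .
\end{equation}
Put $s=1/\beta$ and $H(z)=\sum_nx_n^0z^n$ for $|z|<1$. Here $(1-z)U(z)=1/(1+\beta z)$ and $zD_1(z)=(1-z)(U(z)-1)$, so (\ref{res}) becomes
\[
C(z)H(z)=\lambda_vz-\frac{\mu_vx^0_0}{1+\beta z},
\]
where $C(z)=z\big(\gamma+\lambda_v(1-B(z))\big)-\mu_v(1-z)$. This cubic has leading coefficient $-\lambda_v\beta$, and $C(0)<0<C(1)$. Its roots are $r\in(0,1)$, $z_1>1$ and $-z_2<0$. Their sum is $1-s$, so $z_2=s+r+z_1-1>s+r$. Setting $z=r$ gives $\mu_vx_0^0=\lambda_vr(1+\beta r)$, whence
\[
H(z)=\frac{s(s+r+z)}{(s+z)(z_1-z)(z_2+z)} .
\]
If $z_1>s$, then $-s$ is the unique pole of smallest modulus, and the coefficients eventually alternate in sign. If $z_1\le s$, write
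\[
H(z)=s\cdot\frac{s-z}{z_1-z}\cdot\frac1{z_2^2-z^2}\cdot
\left(1+\frac{(s+r)z_2-s^2+(z_1-1)z}{s^2-z^2}\right).
\]
Every factor has nonnegative coefficients. So the decomposition is stochastic if and only if $z_1\le s$, that is, $C(s)\le0$. Since $C(s)/s=\gamma-(1-\beta)(2\lambda_v/\beta-\mu_v)$, (\ref{gstar}) follows.
\end{description}

\subsection{Several general servers in the vacation mode}

By Theorems \ref{th.single} and \ref{th.load}, one general server and one exponential server lead to the same class $\CC_1$. This insensitivity is lost with a second server. We keep the arrivals and the termination rule of Section \ref{sec.markov}, but allow general i.i.d.\ service times.

\begin{theorem}\label{th.general}
Fix $2\le c\le\infty$ and $\lambda_v>0$. The decomposition is stochastic for every $M^X/G/c$ vacation mode and every $V$ if and only if $B\equiv1$.
\end{theorem}

\begin{proof}
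Sufficiency is the first special case of Theorem \ref{th.criterion}. Suppose that $b_1<1$. Take $V\equiv1$, and let a service time equal $2$ with probability $a\in(0,1)$ and $\varepsilon>0$ otherwise. Let $N$ be the number of customers that arrive in $(0,1)$, and let $M$ be the number of those with the long service time.

If $M\ge2$, then $Q(1)\ge2$. If $M\le1$, then, since $c\ge2$, a short service is in progress whenever a customer with a short service time is present. All these customers leave within $N\varepsilon$ time units after the last arrival in $(0,1)$, so $Q(1)=M$ for small $\varepsilon$. Hence $Q(1)\wedge2\to M\wedge2$ almost surely as $\varepsilon\downarrow0$. Using $P(M\ge1)\le aE[N]$, we obtain
\[
\lim_{\varepsilon\downarrow0}\psi_1=\frac{P(M=1)}{P(M\ge1)}\ge\frac{E[N(1-a)^{N-1}]}{E[N]} .
\]
The right hand side tends to $1$ as $a\downarrow0$. For suitable $a$ and $\varepsilon$ we thus have $\psi_1>b_1$, which violates (\ref{first}).
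\end{proof}

\end{document}
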